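\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approaching the Bayes Error in Indirect Wyner-Ziv Coding of Regular Sources: One Logarithm per Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In indirect Wyner-Ziv coding, a decoder with side information $Y$ estimates a latent label $S$ from a description of $X$. When the label depends on $X$ and $Y$ jointly, the encoder cannot classify and send the result. This paper determines, to leading order, the rate needed to come within $\Delta$ of the Bayes error. It covers vector sources with smooth decaying densities, full support, and tame nondegenerate decision boundaries, including any finite set of distinct nonsingular Gaussian classes. One-way coding needs rate $(\kappa_X/2+o(1))\log(1/\Delta)$, where $\kappa_X$ is the mean rank of an explicit matrix attached to the boundary. With $r\ge2$ alternating messages, the total rate is $\kappa+o(1)$ times the $r$-fold iterated logarithm of $1/\Delta$, where $\kappa$ is the mean rank on the side of the first speaker. Unless the ranks vanish, a bounded rate therefore takes $\log^*(1/\Delta)-O(1)$ messages. We also find the rate-distortion-classification function, up to a vanishing term, when the squared error and $\Delta$ tend to zero proportionally. Finally, if $\kappa_X>0$, one-way coding at blocklength $n$ and fixed excess probability needs rate $(\kappa_X/4+o(1))\log n$ for strictly feasible targets within $O(1/\sqrt n)$ of the Bayes error.
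\end{abstract}

\section{Introduction}

This paper concerns a sensor that compresses an observation $X$ for a server, which holds a correlated observation $Y$ and wants a class label $S$. Neither terminal sees the label. This is an indirect form of Wyner-Ziv coding~\cite{wz}, and a basic model of goal-oriented communication. The hope in that area is that a label costs much less than the data. Without side information this is so: with $K$ classes, the encoder sends its own decision at rate $\log K$. With side information, the decision may depend on $X$ and $Y$ jointly. The encoder must then describe a whole decision rule, to be evaluated at a point $Y$ that it does not know. We ask what this costs.

A single-letter formula for such problems goes back to Yamamoto~\cite{yamamoto}, and Orlitsky and Roche~\cite{or} solved the lossless case on finite alphabets. Wei, Mary and Dupraz~\cite{wmd} imposed constraints on both $X$ and $S$ and gave a finite-blocklength achievability bound. They also proposed a Gaussian model in which the label affects only the correlation of $X$ and $Y$, and evaluated its rate-distortion-classification function numerically. Li and Li~\cite{lili} have since given new second-order bounds for discrete sources, and Zhou~\cite{zhou} has found the exact second-order rate for a class of discrete direct problems. These second-order results keep the distortion fixed above its minimum. They do not say how the rate of a continuous source behaves as the error approaches that of the uncompressed classifier.

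Our main result answers this for any number of messages, under the regularity assumptions of Section~\ref{sec:problem}. Let $\Delta$ be the allowed excess over the Bayes error. With one, two, three, \dots\ alternating messages, the leading term of the optimal total rate is
\[
\frac{\kappa_X}{2}\log\frac1\Delta,\qquad
\kappa_Y\log\log\frac1\Delta,\qquad
\kappa_X\log\log\log\frac1\Delta,\qquad\dots
\]
Here $\kappa_X$ is the mean number of real parameters of $X$ on which the Bayes rule depends, and $\kappa_Y$ is its counterpart for $Y$. They need not be integers. When $\kappa_X$ equals the dimension of $X$, a label has the same one-way pre-log as the data itself, and a single message from the server reduces the cost exponentially. Two further theorems give the exact high-resolution trade-off with the squared error on $X$, and the one-way rate at blocklength $n$ within $O(1/\sqrt n)$ of the Bayes error. We also show that the parameters used for the numerical results of~\cite{wmd} belong to the only case of that model in which a finite rate attains the Bayes error.

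The closest one-way result is by Linder, Zamir and Zeger~\cite{lzz}, who found the high-resolution Wyner-Ziv function for locally quadratic distortions. Our log-determinant formula has the form of theirs. Misra, Goyal and Varshney~\cite{mgv} treated the quantized computation of real functions, including intervals on which an argument is irrelevant. In our problem the reconstruction is discrete, the decoder may use any decision rule, and the quadratic form that emerges can have varying rank.

On the interactive side, Kaspi~\cite{kaspi} gave single-letter regions, and Ma and Ishwar~\cite{mi} showed that two messages can beat one. Vaishampayan and Bollauf~\cite{vb} showed that unlimited interaction finds a nearest lattice point in the plane at finite cost. Iterated logarithms are known, up to constant factors, for sparse set disjointness~\cite{st} and for equality~\cite{bckwy}. Our converse uses the idea of round elimination~\cite{mnsw}. Its new ingredient is an entropy inequality that loses only an additive constant per round, which is what yields the exact coefficients.

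Section~\ref{sec:problem} gives the model. Sections~\ref{sec:asym} and~\ref{sec:nonasym} state the asymptotic and non-asymptotic results, and Section~\ref{sec:example} evaluates them for Gaussian classes. The longer proofs are in the appendices.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Logarithms are natural. We write $h$ for differential entropy, $\KL$ for relative entropy, $\Phi$ for the standard normal distribution function, $\Leb$ for Lebesgue measure and $\mathcal H^j$ for Hausdorff measure. Also $X^i=(X_1,\dots,X_i)$ and $Y_i^n=(Y_i,\dots,Y_n)$. For $0<\Delta<1$, put
\[
L_0=1/\Delta,\qquad L_{j+1}=\max\{1,\log L_j\},
\]
and let $\log^*(1/\Delta)$ be the first $j$ with $L_j=1$. Positive constants $C,c$ may change from line to line. They may depend on the source and on a tolerance $\eta$, but not on $\Delta$, the blocklength or the number of messages.

A set or function is \emph{tame} if it is defined by a first-order formula built from real constants, $+$, $\times$, $\exp$ and $<$. Tame sets form an o-minimal structure~\cite{wilkie}. We use the following standard consequences~\cite{vdd}.
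\begin{itemize}
\item[(T1)] For each finite $p$, a tame set $\mathcal A$ is a finite disjoint union of connected tame $C^p$ manifolds. If $\mathcal A\neq\emptyset$, then $\dim(\bar{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$.
\item[(T2)] In a tame family of sets, the number of connected components is bounded. In a tame family of functions on $\R$, the number of intervals of monotonicity is bounded.
\end{itemize}

\subsection{Source definitions}
The triples $(S_i,X_i,Y_i)$ are i.i.d.\ in $\{1,\dots,K\}\times\R^d\times\R^m$. Write $z=(x,y)$ and $N=d+m$. Let $f_s(z)$ be $\Prb[S=s]$ times the density of $(X,Y)$ given $S=s$. Let $f=\sum_sf_s$, with marginals $p_X$ and $p_Y$. The decision regions are $\Omega_s=\{z:f_s(z)>f_t(z)\text{ for all }t\ne s\}$.

\begin{definition}[Regular source]
The source is \emph{regular} if:
\begin{itemize}
\item[(A1)] $f>0$, each $f_s$ is $C^1$, and $f_s+|\nabla f_s|\le Cw$, where $w(z)=(1+|z|)^{-N-3}$;
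\item[(A2)] the sets $\Omega_s$ are tame and cover almost all of $\R^N$;
\item[(A3)] for $s\ne t$, $\nabla f_s\ne\nabla f_t$ at $\mathcal H^{N-1}$-almost every point of $\bar\Omega_s\cap\bar\Omega_t$.
\end{itemize}
\end{definition}

By (A1), the densities $f,p_X,p_Y$ are bounded and continuous, with finite second moments. Hence their entropies and $I(X;Y)$ are finite.

Let $g(z)$ be the least $s$ with $z\in\bar\Omega_s$. This is a Bayes classifier, and we denote its error by $D^*$. For a label $s$ and a rule $\phi:\R^m\to\{1,\dots,K\}$, put
\[
\Lambda(z,s)=f_{g(z)}(z)-f_s(z),\qquad
\ell(x,\phi)=\frac1{p_X(x)}\int\Lambda\big((x,y),\phi(y)\big)\,dy .
\]
Thus $\ell(x,\phi)$ is the excess error of $\phi$ given $X=x$.

\subsection{Coding schemes}
\begin{definition}[$r$-message code]
The encoder holds $X^n$ and the decoder holds $Y^n$. They send $r$ alternating messages, the last one from the encoder. Each message lies in a fixed finite set and is a function of the sender's sequence and the earlier messages. The decoder then outputs $\hat S^n$. The rate is $1/n$ times the sum of the logarithms of the set sizes. We write $R_r(\Delta)$ for the infimum of the asymptotic rates of code sequences with
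\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Prb[\hat S_i\ne S_i]\le D^*+\Delta .
\]
\end{definition}

The case $r=1$ is indirect Wyner-Ziv coding. When $X$ must also be reconstructed, we study the single-letter function of~\cite{wmd},
\begin{equation}\label{eq:rwz}
R_{\rm WZ}(D,D_s)=\inf I(X;U|Y).
\end{equation}
The infimum is over Markov chains $U-X-(S,Y)$ and functions $\hat X,\hat S$ of $(U,Y)$ with $\E|X-\hat X|^2\le D$ and $\Prb[\hat S\ne S]\le D_s$.

\begin{definition}[Excess probability]
$R(n,D_s,\varepsilon)$ is the least rate of a one-message code of length $n$ that makes more than $nD_s$ label errors with probability at most $\varepsilon$. It is infinite if there is no such code.
\end{definition}

\section{Asymptotic rate-distortion analysis}\label{sec:asym}

\subsection{The boundary matrix}
The decision boundary $\Gamma=\bigcup_{s\ne t}\bar\Omega_s\cap\bar\Omega_t$ is a closed tame null set, and $g$ is locally constant outside it. By (T1), removing a closed tame set $\Gamma_1$ of dimension at most $N-2$ leaves a $C^N$ hypersurface $\Gamma_0$. Near each of its points, $\Gamma_0$ separates two labels $s\ne t$, and $f_s=f_t$ on it. Let $\nu=(\nu_x,\nu_y)$ be a unit normal and let $\omega=|\nabla(f_s-f_t)|$. Put
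\[
\Gamma_0(x)=\{y:(x,y)\in\Gamma_0\},\qquad
k(x)=\dim\operatorname{span}\{\nu_x(x,y):y\in\Gamma_0(x)\}.
\]

The function $k$ is tame. The points with $\nu_y=0$ are the critical points of the projection $\Gamma_0\to\R^d$. By Sard's theorem and (T1), there is a closed tame null set $\mathcal N\subset\R^d$ that contains their projection and outside which $k$ is locally constant. For $x\notin\mathcal N$, define the \emph{boundary matrix}
\begin{equation}\label{eq:M}
M(x)=\frac1{2p_X(x)}\int_{\Gamma_0(x)}\omega\,\frac{\nu_x\nu_x^T}{|\nu_y|}\,d\mathcal H^{m-1}(y).
\end{equation}
The projection has Jacobian $|\nu_y|$. So the coarea formula gives, for Borel $B\subset\R^d\setminus\mathcal N$,
\begin{equation}\label{eq:coarea}
\int_Bp_X(x)M(x)\,dx=\frac12\int_{\Gamma_0\cap(B\times\R^m)}\omega\,\nu_x\nu_x^T\,d\mathcal H^{N-1}.
\end{equation}
Lemma~\ref{lem:tube} in Appendix~\ref{app:geom} then shows that $\E\tr M(X)<\infty$. By (A3) and the coarea formula, $\omega>0$ on a dense subset of $\Gamma_0(x)$ for almost every $x$. Hence $\rank M(x)=k(x)$ almost everywhere. We set
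\[
\kappa_X=\E[\rank M(X)],
\]
and define $\kappa_Y$ by exchanging $x$ and $y$. Each of the two is positive exactly when $\Gamma_0$ has a point with $\nu_x\ne0$ and $\nu_y\neq0$.

\subsection{Rate near the Bayes error}
\begin{theorem}\label{thm:main}
Let the source be regular. Put $\kappa_1=\kappa_X/2$, $\kappa_r=\kappa_Y$ for even $r$, and $\kappa_r=\kappa_X$ for odd $r\ge3$. For every $\eta>0$ there is a constant $C$ such that
\begin{equation}\label{eq:main}
\big|R_r(\Delta)-\kappa_rL_r\big|\le\eta L_r+C\qquad\text{for all }r\ge1,\ 0<\Delta<1 .
\end{equation}
If $\kappa_X=0$, one message of finite rate attains the Bayes error exactly.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For fixed $r$, the theorem gives $R_r(\Delta)/L_r\to\kappa_r$ as $\Delta\to0$. The bound is also uniform in $r$. So when $\kappa_X>0$, the rate stays bounded as $\Delta\to0$ if and only if $r\ge\log^*(1/\Delta)-O(1)$.

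The optimal protocol is simple. The first speaker coarsely quantizes the parameters on which the rule depends. This settles the label except near the boundary. There the other terminal answers with an exponentially finer description, and so on. The harder part is to show that no block code does better.

\subsection{A round elimination lemma}
Consider the following comparison game. One terminal holds $a\in\R$ and the other holds $\zeta\in\R$. They exchange $j\ge0$ alternating messages from finite sets. The decoder, which receives the last message, guesses which number is larger. Each message, and the guess, is drawn from a kernel that depends on the terminal's input and the earlier messages. Every protocol with private randomness has such a description.

Let $P_{a,\zeta}$ be the law of the messages and $\err(a,\zeta)$ the probability of a wrong guess. Fix $\lambda>0$. For a finite measure $\mu$ on $\R^2$, put
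\[
\mathsf V_j(\mu)=\inf\int\big[\KL(P_{a,\zeta}\|\bar P)+\lambda\,\err(a,\zeta)\big]\,d\mu ,
\]
with the infimum over protocols and distributions $\bar P$. Let $\mathsf v_j$ be its value for the uniform law on $[0,1]^2$.

\begin{lemma}\label{lem:game}
Let $q$ be a bounded probability density on a bounded interval $\mathcal I$. Whichever terminal holds $a$,
\begin{equation}\label{eq:game}
\mathsf V_j(q\otimes\Leb_{\mathcal I})\ge2e^{h(q)-1}\,\mathsf v_j .
\end{equation}
Moreover, $\mathsf v_0=\lambda/4$ and $\mathsf v_{j+1}\ge\log(2\mathsf v_j)$.
\end{lemma}

\begin{proof}
Let $A_t=\{q>t\}$, and let $|A_t|$ be its measure. Since $q=\int_0^\infty\mathbf 1_{A_t}\,dt$,
\[
q\otimes\Leb_{\mathcal I}\ \ge\ \int_0^\infty\Leb_{A_t}\otimes\Leb_{A_t}\,dt .
\]
The quantile map of the uniform law on $A_t$ is strictly increasing. It turns a protocol for uniform inputs on $A_t^2$ into one for $[0,1]^2$ with the same cost. The integrand defining $\mathsf V_j$ is nonnegative, so the left side of~\eqref{eq:game} is at least $\mathsf v_j\int_0^\infty|A_t|^2dt$.

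Let $q^\downarrow$ be the decreasing rearrangement of $q$ on $[0,\infty)$, which has the same entropy as $q$. The exponential law maximizes entropy for a given mean, so
\[
\int_0^\infty|A_t|^2dt=2\int_0^\infty a\,q^\downarrow(a)\,da\ge2e^{h(q)-1}.
\]
This proves~\eqref{eq:game}.

With no message, the least error is $\int_0^1\min(\zeta,1-\zeta)\,d\zeta=1/4$. With $j+1$ messages, minimizing over $\bar P$ gives the mutual information between the inputs and the messages. Call the first speaker's input $a$, and let $q_u$ be its density given that the first message $U$ equals $u$. That message carries information $-\E h(q_U)$. Given $U=u$, the inputs have law $q_u\otimes\Leb_{[0,1]}$. By the chain rule and~\eqref{eq:game}, the cost is at least
\[
\E\big[-h(q_U)+2e^{h(q_U)-1}\mathsf v_j\big]\ge\inf_{t\in\R}\big(-t+2e^{t-1}\mathsf v_j\big)=\log(2\mathsf v_j).\qedhere
\]
\end{proof}

\subsection{Rate-distortion-classification function}
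The rank of $M$ governs the leading term. The whole matrix governs the trade-off with reconstruction.

\begin{theorem}\label{thm:rdc}
Let the source be regular and fix $\tau>0$. As $D\to0$,
\begin{equation}\label{eq:rdc}
R_{\rm WZ}(D,D^*+\tau D)=h(X|Y)-\frac d2\log\frac{2\pi eD}d+\Psi(\tau)+o(1),
\end{equation}
where
\[
\Psi(\tau)=\sup_{\beta\ge0}\ \frac12\,\E\log\det\frac{\Id+\beta M(X)}{1+\beta\tau}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rdc}. The first two terms are the usual high-resolution rate for $X$ alone, so $\Psi(\tau)$ is the price of the label. It vanishes if and only if $\tau\ge\E\tr M(X)/d$. One direction is Jensen's inequality, and the other follows by differentiating at $\beta=0$.

\section{Non-asymptotic analysis}\label{sec:nonasym}

On a block of length $n$, the error fraction of the uncompressed classifier fluctuates on the scale $n^{-1/2}$. The next theorem gives the rate needed to match it on that scale.

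\begin{theorem}\label{thm:finite}
Let the source be regular with $\kappa_X>0$. Fix $0<\varepsilon<1$ and $a\in\R$, and put $a_0=\sqrt{D^*(1-D^*)}\,\Phi^{-1}(1-\varepsilon)$. If $a>a_0$, then
\[
R\Big(n,D^*+\frac a{\sqrt n},\varepsilon\Big)=\Big(\frac{\kappa_X}4+o(1)\Big)\log n .
\]
If $a<a_0$, this rate is infinite for all large $n$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. In the expansions of~\cite{wmd,lili,zhou}, the rate converges as $n$ grows. In this window the rate per sample diverges, at a speed set by the geometry of the boundary.

\section{Example: Gaussian classes}\label{sec:example}

\subsection{Source model}
Let each class be a nonsingular Gaussian with positive prior, and let the $f_s$ be pairwise distinct. Then (A1) and (A2) hold. For (A3), note that $F=\log(f_s/f_t)$ has degree at most two, so $\{F=0,\nabla F=0\}$ is empty or affine. It is a hyperplane only if $\pm F$ is a square, and then $\Omega_s$ or $\Omega_t$ is empty. The source is therefore regular. If the classes are finite mixtures of nonsingular Gaussians, Sard's theorem and (T1) give regularity outside finitely many values of each ratio of priors.

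Take two Gaussian classes, now labelled $0$ and $1$, and write
\[
F(x,y)=\log\frac{f_0}{f_1}=x^TF_{11}x+2x^TF_{12}y+y^TF_{22}y+2F_1^Tx+2F_2^Ty+F_0,
\]
with $F_{11}$ and $F_{22}$ symmetric. If $F_{22}\ne0$, then
\begin{equation}\label{eq:qda}
\kappa_X=\Prb\big[F(X,\cdot)\text{ takes both signs}\big]\cdot\max_x\,\rank\big[F_{12},\ F_{11}x+F_1\big].
\end{equation}
Indeed, for almost every $x$, the set $\Gamma_0(x)$ is empty unless $F(x,\cdot)$ takes both signs. If it does, then $F(x,\cdot)$ has two simple roots on each line in an open set of lines, so $\Gamma_0(x)$ affinely spans $\R^m$. The vectors $\nu_x$ are proportional to $F_{11}x+F_1+F_{12}y$, so they span the columns of the matrix in~\eqref{eq:qda}. That matrix has maximal rank for almost every $x$.

\subsection{A label carried by the correlation}
In the model of~\cite{wmd}, $X$ and $Y$ are centered scalars whose variances do not depend on $S$. Normalize these to one, let the correlations be $\rho_0\ne\rho_1$ in $(-1,1)$, and allow priors $\pi_0,\pi_1>0$. Then $F=\mathsf a(x^2+y^2)+2\mathsf bxy+\mathsf c$, where
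\[
\mathsf a=\frac12\Big(\frac1{1-\rho_1^2}-\frac1{1-\rho_0^2}\Big),\quad
\mathsf b=\frac12\Big(\frac{\rho_0}{1-\rho_0^2}-\frac{\rho_1}{1-\rho_1^2}\Big),\quad
\mathsf c=\log\frac{\pi_0}{\pi_1}+\frac12\log\frac{1-\rho_1^2}{1-\rho_0^2}.
\]
The numbers $\mathsf a+\mathsf b$ and $\mathsf a-\mathsf b$ have opposite signs, so $\mathsf b^2>\mathsf a^2$. Formula~\eqref{eq:M} becomes
\[
M(x)=\frac1{p_X(x)}\sum_{y:F(x,y)=0}f_0(x,y)\frac{(\mathsf ax+\mathsf by)^2}{|\mathsf ay+\mathsf bx|}.
\]
By symmetry $\kappa_X=\kappa_Y=\kappa$, and there are three cases.
\begin{enumerate}
\item If $|\rho_0|\ne|\rho_1|$, then $\kappa=\Prb[(\mathsf b^2-\mathsf a^2)X^2>\mathsf{ac}]$. With equal priors, $\mathsf{ac}<0$ and $\kappa=1$. As the priors vary, $\kappa$ takes every value in $(0,1]$.
\item If $\rho_0=-\rho_1$ and $\pi_0\ne\pi_1$, then $\kappa=1$.
\item If $\rho_0=-\rho_1$ and $\pi_0=\pi_1$, then $\kappa=0$ and $\Psi\equiv0$.
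\end{enumerate}
The numerical results of~\cite{wmd} use $\rho_0=-\rho_1=1/\sqrt2$ with equal priors. There the sign of $X$ suffices to attain the Bayes error. Any small departure from the third case makes the rate unbounded as $\Delta\to0$. In the third case itself, the classification curve has a closed form.

\begin{proposition}
Let $\rho_0=-\rho_1=\rho>0$ and $\pi_0=\pi_1$. Put $\psi(x)=2\Phi\big(\rho x/\sqrt{1-\rho^2}\big)-1$. For $D^*\le D_s\le1/2$,
\[
R_{\rm WZ}(\infty,D_s)=\sup_{\lambda\ge0}\big\{\lambda(1-2D_s)-\E\log\cosh(\lambda\psi(X))\big\}.
\]
\end{proposition}

\begin{proof}
Identify each label with the sign of its correlation. For any rule $\phi$, the function $\psi_\phi(x)=\E[S\phi(Y)|X=x]$ is odd. It satisfies $|\psi_\phi|\le|\psi|$, because $|\psi(x)|$ is the total variation distance between the two laws of $Y$ given $X=x$ and the label.

The sign of $X$ is independent of $(|X|,Y)$, so $I(X;U|Y)\ge I(\sgn X;U,|X|)$. Let $\phi_U$ be the decoder's rule. The Donsker-Varadhan inequality, with test function $\lambda\psi_{\phi_U}(X)-\log\cosh(\lambda\psi(X))$, gives the lower bound. It is attained by $U\in\{\pm1\}$ with $P(u|x)\propto e^{\lambda u\psi(x)}$ and $\hat S=U\sgn Y$, as $\lambda$ ranges over $[0,\infty]$.
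\end{proof}

\section{Conclusion}
For regular sources, a matrix computed on the decision boundary determines the cost of near-Bayes classification. Its mean rank on each side gives the leading term for every number of messages, and its eigenvalues give the high-resolution trade-off with reconstruction. We have not determined the lower-order terms in Theorems~\ref{thm:main} and~\ref{thm:finite}, nor treated sources without full support.

\appendices

\section{Geometry of the decision boundary}\label{app:geom}

The source is regular throughout the appendices. Every statement in this one also holds with $x$ and $y$ exchanged.

\begin{lemma}\label{lem:tube}
We have $\int_{\Gamma_0}w\,d\mathcal H^{N-1}<\infty$ and $\int_{\dist(z,\Gamma)\le\delta}w(z)\,dz\le C\delta$. A classifier $s(z)$ with $\dist(z,\Omega_{s(z)})\le\delta$ almost everywhere has excess error at most $C\delta^2$.
\end{lemma}

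\begin{proof}
The supremum of $w$ on a line is integrable over the lines of any fixed direction. By (T2), almost all of these lines meet $\Gamma$ at most $C$ times. The area formula for the $N$ coordinate directions gives the first claim.

Let $\chi=\min\{\dist(\cdot,\Gamma),\delta\}$. Almost everywhere within distance $\delta$ of $\Gamma$, we have $\sum_j|\partial_j\chi|\ge1$. By (T2), the variation of $\chi$ on any line is at most $C\delta$. Integrating $w|\partial_j\chi|$ along lines gives the second claim.

For the third, we may assume $\delta\le1$. If $s(z)\ne g(z)$, then $z$ is within $\delta$ of $\Gamma$. Also $f_{s(z)}$ is maximal at some point within $\delta$ of $z$, so $\Lambda(z,s(z))\le C\delta w(z)$ by (A1). Now apply the second claim.
\end{proof}

We will use local graphs. If $x_0\notin\mathcal N$ and $y_0\in\Gamma_0(x_0)$, some coordinate $\nu_\zeta$ of $\nu_y$ is nonzero. Write $y=(\xi,\zeta)\in\R^{m-1}\times\R$ accordingly. Near $(x_0,y_0)$, the boundary is a graph $\zeta=b(x,\xi)$ with $\nabla_xb=-\nu_x/\nu_\zeta$. By convention, $\R^0$ is a point of measure one.

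\begin{lemma}[Quantizing the rule]\label{lem:quant}
Fix $\eta>0$. There are a discrete function $Q_0$ of $X$ with finite entropy and a function $\bar k\le d$ of $Q_0$, with $\E\bar k\le\kappa_X+\eta$, such that the following holds. For each $0<\delta\le1$ there are a function $Q_\delta$ of $X$, taking at most $(C/\delta)^{\bar k}$ values given $Q_0$, and a list of labels $\mathcal L(Q_\delta,Y)$ with
\begin{equation}\label{eq:list}
g(X,Y)\in\mathcal L(Q_\delta,Y)\subset\{s:\dist((X,Y),\Omega_s)\le\delta\}\quad\text{a.s.}
\end{equation}
Consequently $\Prb[|\mathcal L|>1]\le C\delta$, and any choice from the list has excess error at most $C\delta^2$. If $\kappa_X=0$, then $Y$ and a finite-valued function of $X$ determine $g(X,Y)$ almost surely.
\end{lemma}

\begin{proof}
Let $x_0\notin\mathcal N$ and $k=k(x_0)$. Choose $k$ points of $\Gamma_0(x_0)$ with independent $\nu_x$. Let $t_j(x)=b_j(x,\xi_j)$ be their graph functions, with $\xi_j$ held fixed. Complete $t=(t_1,\dots,t_k)$ to a bi-Lipschitz $C^1$ chart $(t,v)$ from a neighborhood of $x_0$ onto a box. Take the neighborhood so small that it misses $\mathcal N$ and $k(x)=k$ on it.

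Each $\nabla t_j(x)$ is a multiple of $\nu_x$ at a point of $\Gamma_0(x)$. Since $k(x)=k$, these gradients span all the vectors $\nu_x$ above $x$. So every coordinate direction $\partial/\partial v_l$ is tangent to $\Gamma_0$ everywhere above the chart. By the area formula, the projection of $\Gamma_0$ along that direction is null in $\R^{N-1}$. The same holds for $\Gamma_1$, by its dimension. Hence $g$ is constant on almost every segment parallel to $\partial/\partial v_l$. Its weak derivatives in $v$ vanish, and
\begin{equation}\label{eq:factor}
g(x,y)=\tilde g(t(x),y)\quad\text{almost everywhere above the chart.}
\end{equation}

Choose finitely many charts that cover all but $\eta/d$ of the law of $X$. Let $J$ be the first chart containing $X$. If there is none, put $J=0$, $t(x)=x$ and $\tilde g=g$. Let $Q_0=(J,\lfloor X\rfloor)$, which has finite entropy because $\E|X|^2<\infty$, and let $\bar k$ be the dimension of $t$. Let $Q_\delta$ consist of $J$ and the grid cube of side $c\delta$ that contains $t(X)$. Let $\mathcal L(Q_\delta,y)$ be the set of labels that $\tilde g(\cdot,y)$ takes on a subset of that cube of positive measure.

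Absolute continuity gives the first part of~\eqref{eq:list}. For the second, fix $y$ such that~\eqref{eq:factor} holds for almost every $x$, and let $s$ be in the list. For some $t'$ in the cube, $g=s$ at $(t',v,y)$ for almost every $v$. Thus $(t',v,y)\in\bar\Omega_s$ for every $v$, including $v(X)$. This point is within $\delta$ of $(X,y)$ if $c$ is small. The two consequences follow from Lemma~\ref{lem:tube}.

If $\kappa_X=0$, then $k=0$ outside $\mathcal N$. By~\eqref{eq:factor}, $g$ is almost everywhere a function of $y$ alone above each of the finitely many components of $\R^d\setminus\mathcal N$.
\end{proof}

For the converses we isolate pieces of the boundary. A \emph{window} over a ball $B\subset\R^d$ is a bounded set $\mathcal W\subset\R^m$ with volume-preserving coordinates $(\xi,\zeta)\in\Xi\times(-\theta,\theta)$, where $\Xi$ is compact and has positive measure. It comes with a $C^1$ function $b:B\times\Xi\to(-\theta,\theta)$, a constant $\gamma>0$ and numbers $\alpha_1,\dots,\alpha_K\in[0,1]$ such that
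\begin{equation}\label{eq:window}
\Lambda(z,u)\ge\gamma\big[\alpha_u(\zeta-b(x,\xi))^++(1-\alpha_u)(b(x,\xi)-\zeta)^+\big]
\end{equation}
for all $z\in B\times\mathcal W$ and all labels $u$.

\begin{lemma}[Windows]\label{lem:window}
Let $\eta>0$. For almost every $x_0$, either of the following properties can be arranged by a finite family of disjoint windows over a ball $B$ centered at $x_0$.
\begin{itemize}
\item[(a)] There are $k(x_0)$ windows. For $X$ uniform on $B$, the vector $(b_j(X,\xi_j))_j$ has a density bounded uniformly in the $\xi_j\in\Xi_j$.
\item[(b)] $\displaystyle\frac1{2p_X(x_0)}\sum_j\gamma_j\int_{\Xi_j}\nabla_xb_j(x_0,\xi)\nabla_xb_j(x_0,\xi)^T\,d\xi\succeq M(x_0)-\eta\,\Id$.
\end{itemize}
For any disjoint windows over $B$ and any rule $\phi$, there are functions $\hat b_j$ such that
\begin{equation}\label{eq:quad}
p_X(x)\,\ell(x,\phi)\ge\frac12\sum_j\gamma_j\int_{\Xi_j}\big(b_j(x,\xi)-\hat b_j(\xi)\big)^2d\xi\qquad\text{for all }x\in B.
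\end{equation}
\end{lemma}

\begin{proof}
Take $x_0\notin\mathcal N$ with $M(x_0)$ finite and of rank $k(x_0)$. Let $z_0\in\Gamma_0$ lie above $x_0$, with $\omega(z_0)>0$. Let the label be $s$ below the local graph and $t$ above it. Put $\gamma_0=\partial_\zeta(f_t-f_s)(z_0)=\omega|\nu_\zeta|$. We first show that~\eqref{eq:window} holds near $z_0$ for any $0<\gamma<\gamma_0$.

If $f_u(z_0)<f_s(z_0)$, it holds by continuity with $\alpha_u=0$. Otherwise define $\alpha_u$ by $\partial_\zeta(f_t-f_u)(z_0)=\alpha_u\gamma_0$. Then $\partial_\zeta(f_u-f_s)(z_0)=(1-\alpha_u)\gamma_0$. Both derivatives are nonnegative, since $f_u\le f_t$ above the graph and $f_u\le f_s$ below it. Now integrate in $\zeta$ from the graph, where $f_u\le f_s=f_t$. This gives~\eqref{eq:window} on each side whose coefficient is positive. On a side with zero coefficient it is trivial.

A compact piece of $\Gamma_0(x_0)$ of positive measure in such a neighborhood therefore gives a window. Take the strip $|\zeta-b(x_0,\xi)|<\theta$ around it, subtract $b(x_0,\xi)$ from $\zeta$ and from $b$, and take $B$ small. Disjoint pieces give disjoint windows when $\theta$ is small.

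For (a), use small pieces around $k(x_0)$ points with $\omega>0$ and independent $\nu_x$. Complete $(b_j(x,\xi_j))_j$ with $d-k(x_0)$ linear coordinates. The derivative of the resulting map is uniformly close to one invertible matrix. The map is thus injective on $B$ with Jacobian bounded below, which bounds the density.

For (b), use inner regularity to choose finitely many disjoint compact pieces that carry nearly all of the integral~\eqref{eq:M}. Take them in neighborhoods where $\omega|\nu_\zeta|/\gamma$ is close to one. On each piece $d\mathcal H^{m-1}=(|\nu_y|/|\nu_\zeta|)\,d\xi$, so the integrand of~\eqref{eq:M} becomes $\omega|\nu_\zeta|\nabla_xb\nabla_xb^T\,d\xi$. This gives (b).

For~\eqref{eq:quad}, put $\alpha=\alpha_{\phi(\xi,\zeta)}$ and $\hat b(\xi)=-\theta+\int_{-\theta}^\theta\alpha\,d\zeta$. If $\hat b\ge b$, then $\int_b^\theta\alpha\,d\zeta\ge\hat b-b$. Since $0\le\alpha\le1$, this forces $\int\alpha\,(\zeta-b)^+d\zeta\ge(\hat b-b)^2/2$. The case $\hat b<b$ is symmetric. Integrate~\eqref{eq:window} over the windows.
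\end{proof}

Fix $\eta>0$. By covering $\{k\ge1\}$ up to a null set with countably many balls from part (a), we obtain finitely many disjoint Borel \emph{cells} $B_i$ with the following properties. Each lies in such a ball, with $k_i\ge1$ windows, and has probability $P_i>0$. The function $\underline k$, equal to $k_i$ on $B_i$ and to zero elsewhere, satisfies
\begin{equation}\label{eq:cells}
\E\,\underline k(X)=\sum_iP_ik_i\ge\kappa_X-\eta .
\end{equation}

\begin{lemma}\label{lem:laplace}
For $\lambda>0$, put $\chi_\lambda(x,\phi)=\lambda^{\underline k(x)/2}e^{-\lambda\ell(x,\phi)}$. Uniformly in $\lambda$ and $\phi$,
\[
\E\chi_\lambda(X,\phi)\le C,\qquad\E[\chi_\lambda(X,\phi)|Y=y]\le1+C/p_Y(y).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:quad} and Jensen's inequality, $e^{-\lambda\ell(x,\phi)}$ is bounded on $B_i$ by the average over $(\xi_j)_j$ of
\[
\exp\Big(-c\lambda\sum_j\big(b_j(x,\xi_j)-\hat b_j(\xi_j)\big)^2\Big).
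\]
Part (a) then gives $\int_{B_i}e^{-\lambda\ell(x,\phi)}dx\le C\lambda^{-k_i/2}$. Outside the cells, $\chi_\lambda\le1$. Both claims follow because $p_X$ and $f$ are bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Achievability}
Suppose that a protocol for one sample has a discrete transcript $\Pi=(\Pi_1,\dots,\Pi_r)$ of finite entropy. Run it on all $n$ samples, and compress the $j$th block of messages at a rate just above $H(\Pi_j|\Pi^{j-1})$. The probability of a compression failure vanishes, so the total rate $H(\Pi)$ is achievable.

For $r=1$, send $Q_\delta$ from Lemma~\ref{lem:quant} with $\delta=c\sqrt\Delta$. This gives $R_1(\Delta)\le\frac12(\kappa_X+\eta)L_1+C$. The same lemma proves the last statement of the theorem.

Let $r\ge2$. Since $R_r(\Delta)$ is nonincreasing in $r$ and in $\Delta$, it suffices to treat small $\Delta$ and $r\le\log^*(1/\Delta)$. Then $L_{j}=\log L_{j-1}>1$ for $1\le j<r$, and $\sum_{j=1}^{r-1}1/L_j\le2$. Put
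\[
\delta_1=L_{r-1}^{-1},\qquad\delta_j=L_{r-j}^{-2}\quad(2\le j\le r).
\]
The first speaker sends the quantizer of Lemma~\ref{lem:quant} for its own source, at resolution $\delta_1$. At step $j\ge2$, the speaker forms the list from the previous message and its own source. If the list has one label, it sends that label, and all later messages are empty. Otherwise it sends its own quantizer at resolution $\delta_j$. If no label is ever sent, the decoder chooses from the list given by message $r$.

A label that is sent equals $g(X,Y)$ almost surely. So the excess error is at most $C\delta_r^2\le\Delta$.

Let $T$ be the number of quantizer messages. For $j\ge2$ we have $\Prb[T\ge j]\le C\delta_{j-1}$. Hence $\E T\le C$ and $H(T)\le C$. Conditioning on $T$, on the label sent and on the variables $Q_0$ of both terminals gives
\[
H(\Pi)\le C+(\kappa_r+\eta)\log\frac1{\delta_1}+C\sum_{j=2}^r\delta_{j-1}\log\frac C{\delta_j}.
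\]
The term $j=2$ is at most $C$, and each later term is at most $C/L_{r-j+1}$. Therefore $H(\Pi)\le(\kappa_r+\eta)L_r+C$.

\subsection*{Converse}
\textbf{Reduction to one sample.} Take a code of rate $R$ with average excess error at most $2\Delta$. We use the standard embedding~\cite{kaspi,br}. Draw $i$ uniformly and draw $W=(i,X^{i-1},Y_{i+1}^n)$ publicly. Place the inputs $(X,Y)$ in position $i$. The encoder privately draws $X_{i+1}^n$ given $Y_{i+1}^n$, and the decoder privately draws $Y^{i-1}$ given $X^{i-1}$. They run the code, with transcript $\Pi$, and output $\hat S_i$. The excess error is at most $2\Delta$.

By independence of the samples,
\[
I(X;\Pi|Y,W)\le\frac1n\sum_iI(X_i;\Pi|X^{i-1},Y^n)=\frac1nI(X^n;\Pi|Y^n),
\]
which is at most the rate of the encoder's messages. Likewise $I(Y;\Pi|X,W)$ is at most the rate of the decoder's messages. Since $I(Y;\Pi|W)\le I(X;Y)+I(Y;\Pi|X,W)$, we obtain
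\begin{equation}\label{eq:ext}
I(X,Y;\Pi|W)\le R+I(X;Y).
\end{equation}

\textbf{One message.} Let $U$ consist of $W$, $\Pi$ and the decoder's private randomness. It determines a rule $\phi_U$ with $\E\ell(X,\phi_U)\le2\Delta$. By~\eqref{eq:ext}, the Donsker-Varadhan inequality and Lemma~\ref{lem:laplace} with $\lambda=1/\Delta$,
\[
R+I(X;Y)\ge I(X;U)\ge\E\log\chi_\lambda(X,\phi_U)-C\ge\frac{\kappa_X-\eta}2\log\frac1\Delta-C .
\]

\textbf{Several messages.} Let $r\ge2$. We may assume $L_r>1$, since otherwise the bound is trivial. Apply Lemma~\ref{lem:game} with $\lambda=2/\sqrt\Delta$. It gives $2\mathsf v_1\ge L_1$, and by induction $2\mathsf v_{r-1}\ge L_{r-1}$. Hence
\begin{equation}\label{eq:v}
\log\mathsf v_{r-1}\ge L_r-\log2 .
\end{equation}

Suppose that $r$ is odd, so that the encoder speaks first. Use the cells of~\eqref{eq:cells}, with windows $\mathcal W_{ij}$, and let $J$ be the index of the cell containing $X$, or zero if there is none. For a given window, turn an output label $s$ into the guess ``$\zeta<b$'' with probability $\alpha_s$, and into the opposite guess otherwise. Let $\err_{ij}(x,y)$ be the probability that this guess is wrong. By~\eqref{eq:window}, the integral of $|\zeta-b_{ij}|\,\err_{ij}$ over $B_i\times\mathcal W_{ij}$ is at most $C\Delta$. Splitting at $|\zeta-b_{ij}|=\sqrt\Delta$ gives
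\begin{equation}\label{eq:err}
\lambda\sum_{i,j}\int_{B_i\times\mathcal W_{ij}}p_X(x)\,\err_{ij}(x,y)\,dx\,dy\le C .
\end{equation}

Let $U=(W,\Pi_1)$. Let $P_{u,x,y}$ be the law of the remaining messages given $(U,X,Y)=(u,x,y)$, and $\bar P_u$ their law given $U=u$. Then
\begin{equation}\label{eq:split}
I(X,Y;\Pi|W)=I(X;U)+\E\,\KL(P_{U,X,Y}\|\bar P_U).
\end{equation}
Let $\mu_{u,i}$ be the law of $X$ given $U=u$ and $J=i$. It has a bounded density, because $W$ is independent of $X$ and $\Pi_1$ takes finitely many values. Put $\iota_{u,i}=\KL(\mu_{u,i}\|P_{X|J=i})$. Then
\[
I(X;U)\ge I(X;U|J)\ge\sum_iP_i\,\E[\iota_{U,i}|J=i].
\]
Given $(U,X)$ with $X\in B_i$, the density of $Y$ is at least $c$ on the windows $\mathcal W_{ij}$. Combining~\eqref{eq:ext}, \eqref{eq:err} and~\eqref{eq:split},
\begin{equation}\label{eq:sum}
R+C\ge\sum_iP_i\,\E\Big[\iota_{U,i}+c\sum_{j=1}^{k_i}\int_{\Xi_{ij}}G_{U,i,j}(\xi)\,d\xi\ \Big|\ J=i\Big].
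\end{equation}
Here, with $y=(\xi,\zeta)$ and the error probability now conditioned on $U=u$,
\[
G_{u,i,j}(\xi)=\iint\big[\KL(P_{u,x,y}\|\bar P_u)+\lambda\,\err_{ij}(x,y|u)\big]\,d\mu_{u,i}(x)\,d\zeta .
\]

Fix $u$ and $i$, and let $q_{j,\xi}$ be the density of $b_{ij}(X,\xi)$ under $\mu_{u,i}$. For fixed $j$ and $\xi$, the remaining $r-1$ messages play the comparison game. Indeed, a terminal holding $a$ can privately draw $x$ from $\mu_{u,i}$ conditioned on $b_{ij}(x,\xi)=a$. By convexity of relative entropy and~\eqref{eq:game},
\[
G_{u,i,j}(\xi)\ge2e^{h(q_{j,\xi})-1}\,\mathsf v_{r-1}.
\]
Data processing, Lemma~\ref{lem:window}(a) and subadditivity of entropy give
\[
\sum_{j=1}^{k_i}h(q_{j,\xi_j})\ge-\iota_{u,i}-C\qquad\text{for all }(\xi_j)_j .
\]
Hence $\sum_je^{h(q_{j,\xi_j})}\ge c\,e^{-\iota_{u,i}/k_i}$. Averaging over the $\xi_j$, the bracket in~\eqref{eq:sum} is at least
\[
\inf_{t\in\R}\big(t+c\,\mathsf v_{r-1}e^{-t/k_i}\big)\ge k_i\log\mathsf v_{r-1}-C .
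\]
With~\eqref{eq:cells} and~\eqref{eq:v}, this gives $R\ge(\kappa_X-\eta)L_r-C$.

For even $r$, take the cells in $\R^m$ and the windows in $\R^d$. Lemma~\ref{lem:game} holds whichever terminal holds $a$, so the same argument gives $R\ge(\kappa_Y-\eta)L_r-C$. No constant depends on $r$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rdc}}\label{app:rdc}

\subsection*{Achievability}
For $v\in\R^d$ and Borel $B\subset\R^d$, put
\[
\mathcal E(B,v)=\int_{B\times\R^m}\Lambda\big(z,g(x+v,y)\big)\,dz .
\]
Lemma~\ref{lem:tube} gives $\mathcal E(\R^d,v)\le C|v|^2$. We claim that for compact $B$ disjoint from $\mathcal N$,
\begin{equation}\label{eq:shift}
\limsup_{\sigma\downarrow0}\sigma^{-2}\mathcal E(B,\sigma v)\le\int_Bp_X(x)\,v^TM(x)v\,dx .
\end{equation}

Take $|v|=1$ and integrate along lines of direction $(v,0)$. Almost every such line misses $\Gamma_1$ and crosses $\Gamma_0$ transversally, at most $C$ times. For small $\sigma$, only the crossings in $B\times\R^m$ contribute. Each contributes at most $\frac12\omega|\nu_x\cdot v|\sigma^2+o(\sigma^2)$. For every $\sigma$, the integral on the line is at most $C\sigma^2$ times the supremum of $w$ on it. The reverse Fatou lemma, the area formula with Jacobian $|\nu_x\cdot v|$, and~\eqref{eq:coarea} now give~\eqref{eq:shift}.

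Let $\Sigma(x)$ be a positive definite matrix function with finitely many values, such that
\begin{equation}\label{eq:primal}
\E\tr\Sigma(X)<d,\qquad\E\tr[M(X)\Sigma(X)]<\tau d .
\end{equation}
Fix a small $\epsilon>0$. Shrink the level sets of $\Sigma$ to compact sets disjoint from $\mathcal N$, leaving a remainder of probability at most $\epsilon$. Let $J$ tell which of these sets contains $X$. Let $\Sigma_J$ be $\Sigma(X)$ on the compact sets and $\epsilon\,\Id$ on the remainder. With $G$ an independent standard normal vector and $\sigma^2=D/d$, put
\[
\hat X=X+\sigma\Sigma_J^{1/2}G,\qquad U=(J,\hat X),\qquad\hat S=g(\hat X,Y).
\]
The squared error is at most $\sigma^2(\E\tr\Sigma+d\epsilon)$. By~\eqref{eq:shift} and the bound $\mathcal E\le C|v|^2$, the excess error is at most $\sigma^2(\E\tr[M\Sigma]+C\epsilon+o(1))$. Both constraints hold for small $\epsilon$ and $D$.

The rate is $H(J|Y)+h(\hat X|J,Y)-h(\hat X|X)$. The second moment of $\hat X$ converges to that of $X$, and $\KL(P_{\hat XJY}\|P_G\otimes P_{JY})$ is lower semicontinuous. Hence
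\[
\limsup_{D\to0}h(\hat X|J,Y)\le h(X|J,Y)=h(X|Y)-H(J|Y).
\]
Letting $\epsilon\to0$ proves the upper bound in~\eqref{eq:rdc}, with $\Psi(\tau)$ replaced by the infimum of $-\frac12\E\log\det\Sigma(X)$ under~\eqref{eq:primal}.

This problem is convex and strictly feasible, and its value is nonnegative by Jensen's inequality. By Lagrange duality, the value is $\sup_{\lambda,\mu\ge0}\Theta(\lambda,\mu)$, where
\[
2\Theta(\lambda,\mu)=\inf_\Sigma\E\big[-\log\det\Sigma+\tr((\lambda\Id+\mu M)\Sigma)\big]-d(\lambda+\mu\tau).
\]
For $\lambda>0$, approximate $(\lambda\Id+\mu M)^{-1}$ uniformly on $\{\tr M\le t\}$, take $\Sigma=\Id$ elsewhere, and let $t\to\infty$. Since $\E\tr M<\infty$,
\[
2\Theta(\lambda,\mu)\le\E\log\det(\lambda\Id+\mu M)+d(1-\lambda-\mu\tau)
\le\E\log\det\frac{\lambda\Id+\mu M}{\lambda+\mu\tau}\le2\Psi(\tau).
\]
The case $\lambda=0$ follows from $\Theta(0,\mu)\le\Theta(\lambda,\mu)+d\lambda/2$.

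\subsection*{Converse}
Fix $\beta\ge0$ and $\eta>0$. Almost every $x_0$ is the center of a ball $B$ such that, for every law $\mu$ on $B$ and every rule $\phi$,
\begin{equation}\label{eq:local}
\int\ell(x,\phi)\,d\mu(x)\ge\tr\big[(M(x_0)-2\eta\,\Id)\Cov(\mu)\big].
\end{equation}
To see this, take the windows of Lemma~\ref{lem:window}(b) and integrate~\eqref{eq:quad}. If $X',X''$ are independent with law $\mu$, then
\[
\E\big(b(X',\xi)-\hat b(\xi)\big)^2\ge\tfrac12\E\big(b(X',\xi)-b(X'',\xi)\big)^2 .
\]
As $B$ shrinks, the difference on the right is $\nabla_xb(x_0,\xi)\cdot(X'-X'')+o(1)|X'-X''|$, uniformly in $\xi$. Continuity of $p_X$ then gives~\eqref{eq:local}. Shrinking $B$ further, we may also assume
\begin{equation}\label{eq:overlap}
\int\inf_{x\in B}p_{Y|X}(y|x)\,dy\ge\tfrac12 .
\end{equation}

The function $\log\det(\Id+\beta M)$ is nonnegative and integrable. Divide its range into intervals of length $\eta$, and cover almost all of each preimage by countably many such balls centered in it. This yields finitely many disjoint Borel sets $B_i$, each within the ball of a point $x_i$, such that
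\begin{equation}\label{eq:approx}
\sum_iP_i\log\det(\Id+\beta M_i)\ge\E\log\det(\Id+\beta M(X))-2\eta .
\end{equation}
Here $P_i=\Prb[X\in B_i]$ and $M_i=M(x_i)$. Give the remainder the index $0$, with $M_0=0$, and let $J$ be the index of $X$.

Take $U,\hat X,\hat S$ admissible in~\eqref{eq:rwz} with $D_s=D^*+\tau D$. Put
\[
\Sigma_i=\E[\Cov(X|U,J,Y)|J=i]\ \preceq\ \Sigma_i'=\E[\Cov(X|U,J)|J=i].
\]
Clearly $\sum_iP_i\tr\Sigma_i\le D$. For $i\ge1$, we have $\tr\Sigma_i\ge\frac12\tr\Sigma_i'$. Indeed, for each fixed $y$, an estimate $\hat x(U,y)$ has squared error at least $\tr\Sigma_i'$ given $J=i$, and we can apply~\eqref{eq:overlap} and the Markov chain. Using~\eqref{eq:local} for the law of $X$ given $(U,J)$ therefore gives
\[
\tau D\ge\E\ell(X,\phi_U)\ge\sum_iP_i\tr(M_i\Sigma_i)-4\eta D .
\]
Thus $\sum_iP_i\tr[(\Id+\beta M_i)\Sigma_i]\le D(1+\beta\tau+4\beta\eta)$. The Gaussian entropy bound and Jensen's inequality yield
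\begin{equation}\label{eq:entropy}
h(X|U,J,Y)\le\frac d2\log\frac{2\pi eD(1+\beta\tau+4\beta\eta)}d-\frac12\sum_iP_i\log\det(\Id+\beta M_i).
\end{equation}
Finally,
\[
I(X;U|Y)\ge h(X|Y)-h(X|U,J,Y)-H(J|\hat X).
\]
As $D\to0$, the pair $(J,\hat X)$ converges in law to $(J,X)$. Lower semicontinuity of mutual information gives $H(J|\hat X)\to0$. Insert~\eqref{eq:approx} and~\eqref{eq:entropy}, let $\eta\to0$, and take the supremum over $\beta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Since $\kappa_X>0$, the boundary is nonempty and $0<D^*<1$. Put $\bar\Lambda=\Lambda/f\in[0,1]$. For a given code, let $E_n$ be the number of label errors and $E_n^*$ the number made by $g$. Put
\[
Z=\sum_{i=1}^n\bar\Lambda\big((X_i,Y_i),\hat S_i\big).
\]
Given $(X^n,Y^n)$, the difference $E_n-E_n^*$ has mean $Z$. Its variance is at most the number of $i$ with $\hat S_i\ne g(X_i,Y_i)$. Call $\min_{s\ne g(z)}\bar\Lambda(z,s)$ the margin at $z$; it is positive almost surely. For $\gamma>0$, the variance is at most $Z/\gamma$ plus the number of samples with margin below $\gamma$. For $\epsilon>0$, Chebyshev's inequality gives
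\begin{equation}\label{eq:cheb}
\Prb\big[|E_n-E_n^*-Z|>Z/2+\epsilon\sqrt n\big]\le\frac1{\gamma\epsilon\sqrt n}+\frac{\Prb[\text{margin}<\gamma]}{\epsilon^2}.
\end{equation}
The left side thus tends to zero, uniformly over codes. Also, $E_n^*$ is binomial with parameters $n$ and $D^*$. Since $Z\ge0$, the central limit theorem proves the claim for $a<a_0$. Let $a>a_0$ from now on.

\subsection*{Achievability}
Use Lemma~\ref{lem:quant} with $\delta=n^{-1/4}/\log n$. By the law of large numbers, the sequences of $Q_0$ and $Q_\delta$ can be described at rate $C+(\kappa_X+2\eta)\log(1/\delta)$ with vanishing failure probability. Choosing from the lists gives $\E Z\le Cn\delta^2=o(\sqrt n)$. By~\eqref{eq:cheb}, $(E_n-E_n^*)/\sqrt n\to0$ in probability. The excess probability is therefore below $\varepsilon$ for large $n$.

\subsection*{Converse}
The auxiliary variable below is that of~\cite{tw}, and martingale concentration is used for a Wyner-Ziv converse in~\cite{zhou}. Constants may now depend on $a$ and $\varepsilon$. By~\eqref{eq:cheb} and the central limit theorem, every admissible code satisfies
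\begin{equation}\label{eq:Z}
\Prb[Z\le C\sqrt n]\ge(1-\varepsilon)/2\qquad\text{for large }n.
\end{equation}

We need an elementary fact. Let $A$ be a sum of adapted variables in $[0,1]$, and let $\bar A$ be the sum of their successive conditional means. Convexity of the exponential gives $\E e^{A-2\bar A}\le1$ and $\E e^{\bar A/2-A}\le1$. So, except with probability $2e^{-\sqrt n}$,
\begin{equation}\label{eq:mart}
A\le2\bar A+2\sqrt n\qquad\text{and}\qquad\bar A\le2A+2\sqrt n .
\end{equation}

Let $\Pi$ be the message and $U_i=(\Pi,X^{i-1},Y_{i+1}^n)$. Let $\phi_i(y)$ be a label that minimizes $\E[\bar\Lambda((X_i,y),s)|U_i,Y_i=y]$ over $s$. The rule $\phi_i$ is a function of $U_i$. Put $Z'=\sum_i\bar\Lambda((X_i,Y_i),\phi_i(Y_i))$.

The terms of $Z$ and $Z'$ are adapted to $\mathcal F_i=\sigma(\Pi,X^i,Y^n)$. The law of $X_i$ given $\mathcal F_{i-1}$ depends only on $(U_i,Y_i)$, and $\hat S_i$ is $\mathcal F_0$-measurable. So each conditional mean for $Z'$ is at most the one for $Z$. Two uses of~\eqref{eq:mart} give $Z'\le4Z+6\sqrt n$ with probability tending to one.

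In reverse order, the terms of $Z'$ are also adapted to $\sigma(X^n,Y_i^n)$, with conditional means $\ell(X_i,\phi_i)$. A third use of~\eqref{eq:mart}, together with~\eqref{eq:Z}, gives
\begin{equation}\label{eq:small}
\Prb\Big[\sum_i\ell(X_i,\phi_i)\le C\sqrt n\Big]\ge(1-\varepsilon)/3\qquad\text{for large }n.
\end{equation}

Now replace $\Pi$ by any fixed value in the definition of the rules. Each $\phi_i$ then depends only on $(X^{i-1},Y^n)$. Conditioning on $Y^n$ and applying Lemma~\ref{lem:laplace} successively, the product below has mean at most one. Summing over the $e^{nR}$ values of the message gives, for the actual rules,
\[
\E\prod_{i=1}^n\frac{\chi_\lambda(X_i,\phi_i)}{1+C/p_Y(Y_i)}\le e^{nR}.
\]
Take $\lambda=\sqrt n$. By Markov's inequality, with probability at least $1-e^{-n}$,
\[
nR+n\ge\frac{\log n}4\sum_i\underline k(X_i)-\sqrt n\sum_i\ell(X_i,\phi_i)-\sum_i\log\Big(1+\frac C{p_Y(Y_i)}\Big).
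\]
The terms of the last sum are integrable, because $p_Y$ is bounded and $h(Y)$ is finite. The law of large numbers, \eqref{eq:cells} and~\eqref{eq:small} give
\[
R\ge\frac{\kappa_X-2\eta}4\log n-C
\]
for large $n$. Since $\eta$ is arbitrary, the theorem follows. \hfill$\square$

\end{document}
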